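# Vanishing-Order Limit of Optimal Control Problems for Volterra Equations with Singular and Nonsingular Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit as $\alpha\downarrow0$ of optimal control problems for Volterra equations that contain an Abel kernel of order $\alpha$ together with a nonsingular kernel. The data are autonomous and Lipschitz in the state, and the control set is compact. The generator of the singular term is either a contraction (for the kernel $t^{\alpha-1}/\Gamma(\alpha)$) or strongly dissipative (for the kernel $t^{\alpha-1}$). In general, the limit is neither the formal problem of order zero nor its relaxation. Although the equation is deterministic, the limit is a control problem over martingales. Attainable sets and optimal values converge at the rate $\alpha\log(1/\alpha)$, which is sharp for the first kernel. The limit Hamiltonian is obtained from the Pontryagin Hamiltonian by solving $\partial_\lambda W=\langle\nabla_zW,\nabla_pW\rangle$ in the viscosity sense. For a scalar state, two-point martingales suffice. For a planar state, we give an example that requires infinitely many martingale steps.

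## 1. Introduction

This paper concerns the behavior as $\alpha\downarrow0$ of the problem
$$
\textbf{(P)}\qquad V=\inf_{u(\cdot)}J(u),\qquad J(u)=\int_0^Tl(x(t),u(t))\,dt+h(x(T)),
$$
governed by the state equation
$$
x(t)=x_0+\int_0^tk(t-s)f(x(s),u(s))\,ds+\int_0^tg(x(s),u(s))\,ds. \tag{1.1}
$$
Here $k(t)=t^{\alpha-1}$, or $k$ is the normalized kernel $t^{\alpha-1}/\Gamma(\alpha)$.

Moon [17] studied the maximum principle for equations with these two kinds of integral terms. He observed that trajectories become more singular as $\alpha$ decreases, and he simulated a control problem with $\alpha=0.01$ [17, Figure 1 and Example 4.2]. This raises a question: *what does the control problem converge to when $\alpha\downarrow0$?*

There is an obvious candidate. The normalized kernels form an approximate identity, which suggests the order-zero equation
$$
x(t)=x_0+f(x(t),u(t))+\int_0^tg(x(s),u(s))\,ds. \tag{1.2}
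$$
For $k=t^{\alpha-1}$, whose mass is of order $1/\alpha$, the same reasoning suggests the constraint $f(x,u)=0$.

Both candidates are wrong. The normalized kernel multiplies an oscillation of frequency $r^{-1/\alpha}$ by $r\in(0,1)$, with a phase lag that tends to zero. A control can therefore superpose many widely separated frequencies and obtain a different gain at each one. Its averages over successive time scales form a martingale.

For fixed $\alpha$, optimal control of singular Volterra and fractional equations has been studied through maximum principles [16, 17], feedback representations [13] and dynamic programming [11]. Limits of vanishing order have been considered in other settings. Li [15] identifies the resolvent limit of abstract Caputo equations, which corresponds to (1.2). Cueto, Kreisbeck and Schönberger [9] prove $\Gamma$-convergence down to order zero for integrands that depend on a nonlocal gradient but not on the function itself. Braides, Mannella, Picerni and Schiavoni Piazza [7] homogenize quadratic Gagliardo energies of small order, where one prescribed, exponentially small period interacts with the order. In (P), the state and the control are coupled nonlinearly, and the controller chooses the scales. To our knowledge, this limit has not been studied.

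We assume that the data are autonomous and Lipschitz in $x$, and that the control set is compact. We first treat a class of kernels containing the normalized one, under a contraction condition on $f$. We identify the limit problem and prove convergence at a sharp rate (Theorem 3.1). We then characterize its Hamiltonian by a finite-dimensional Hamilton–Jacobi equation (Theorem 3.2), and show how the number of scales it needs depends on the dimension (Theorem 3.3). Finally, we treat the kernel $t^{\alpha-1}$ of [17] for strongly dissipative $f$ (Theorem 3.4).

Several ideas in the proofs come from other subjects. Comparing moving averages with dyadic martingales goes back to Jones, Kaufman, Rosenblatt and Wierdl [14]. Realizing martingales by separated frequencies is an idea of Bourgain [6]. Passing to a differential inclusion through sets of time averages is familiar from singular perturbations [10]. Optimization over martingales also appears in games with incomplete information [8].

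Section 2 formulates the limit problem, Section 3 states the results, and Section 4 gives examples. The proofs are in Section 5, with two supporting lemmas proved in the appendices.

## 2. Notation and Problem Formulation

### 2.1. Notation

We write $d_H$ for the Hausdorff distance, $\operatorname{conv}$ for the convex hull, and $\|\cdot\|_2$ for the $L^2$ norm on a probability space. An interval is regarded as a probability space with normalized Lebesgue measure. Scalar operators act componentwise on vector functions. Constants $C$ may depend on the data, but not on the kernel, the control or the small parameters.

### 2.2. Problem Formulation

We allow $l$ to take values in $\mathbb R^m$, and put $\phi=(f,g,l)$ and $d=2n+m$. Accordingly, we write $b\in\mathbb R^d$ as $b=(b^f,b^g,b^l)$. Controls are measurable maps $u:[0,T]\to U$.

**Assumption 1.** $U$ is a compact metric space. The map $\phi:\mathbb R^n\times U\to\mathbb R^d$ is continuous, and Lipschitz in $x$ uniformly in $u$. The Lipschitz constant of $f$ is denoted by $L$.

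**Assumption 2.** The number $\kappa>0$ satisfies $\kappa L<1$.

Let $\mathcal K(\kappa,\epsilon)$ be the class of nonincreasing kernels $k:(0,T]\to[0,\infty)$ such that
$$
tk(t)\le\epsilon,\qquad|\Lambda(T)-\kappa|\le\epsilon,\qquad\text{where }\Lambda(t):=\int_0^tk(s)\,ds .
$$
The kernel $t^{\alpha-1}/\Gamma(\alpha)$ belongs to $\mathcal K(1,C\alpha)$. The attainable set of (1.1) is
$$
\mathcal R_k=\Big\{\Big(x(T),\int_0^Tl(x,u)\,dt\Big):u\text{ is a control}\Big\}.
$$

### 2.3. The Limit Problem

Let $\lambda\in[0,\kappa]$ and $z\in\mathbb R^n$. A *cell with gain $\lambda$ and base $z$* consists of a probability space, a decreasing family of sub-$\sigma$-algebras $(\mathcal F_r)_{0<r\le\lambda}$, a $U$-valued random variable $v$, and a bounded random vector $X$ such that
$$
X=z+\mathsf Mf(X,v),\qquad\mathsf M:=\int_0^\lambda\mathbb E[\,\cdot\mid\mathcal F_r]\,dr. \tag{2.1}
$$
A monotone family of orthogonal projections has strong one-sided limits, so $\mathsf MF$ is defined as a Riemann integral in $L^2$. The *depth* of the cell is the number of distinct $\sigma$-algebras $\mathcal F_r$. Define
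$$
\mathcal A(\lambda,z)=\text{closure of }\{\mathbb E\,\phi(X,v):\text{cells with gain }\lambda\text{ and base }z\}.
$$

The limit system evolves on the longer interval $[0,T+\kappa]$. Its state $\zeta=(y,c)\in\mathbb R^n\times\mathbb R^m$ satisfies
$$
\zeta'(\sigma)\in\Pi_\sigma\,\mathcal A(\lambda(\sigma),y(\sigma))\quad\text{a.e.},\qquad\zeta(0)=(x_0,0), \tag{2.2}
$$
where
$$
\begin{cases}\lambda(\sigma)=\kappa,\quad\Pi_\sigma b=(b^g,b^l),&0\le\sigma<T,\\ \lambda(\sigma)=T+\kappa-\sigma,\quad\Pi_\sigma b=(b^f,0),&T\le\sigma\le T+\kappa.\end{cases}
$$
Thus the controller chooses a cell at each instant. The nonsingular generator drives the first phase. The singular generator drives the second, which represents a terminal layer of vanishing duration in the original time. Let $\overline{\mathcal R}$ be the set of endpoints $\zeta(T+\kappa)$.

The following lemma is proved in Appendix B.

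**Lemma 2.1.** *Let Assumptions 1 and 2 hold.*

*(i) For small $\epsilon$ and $k\in\mathcal K(\kappa,\epsilon)$, equation (1.1) has a unique continuous solution, and $|x|\le C$. Replacing $k$ by $\kappa k/\Lambda(T)$ changes $x$ by at most $C\epsilon$.*

*(ii) Given $(\mathcal F_r)$ and $v$, equation (2.1) has a unique solution, and $|X|\le C(1+|z|)$.*

*(iii) The set $\mathcal A(\lambda,z)$ is nonempty, compact and convex. Its elements have norm at most $C(1+|z|)$, and*
$$
d_H(\mathcal A(\lambda,z),\mathcal A(\lambda',z'))\le C|z-z'|+C(1+|z|)|\lambda-\lambda'|.
$$

*(iv) The solutions of (2.2) are uniformly bounded, and $\overline{\mathcal R}$ is nonempty and compact.*

## 3. Statement of the Limit Theorems

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. For all sufficiently small $\epsilon$ and all $k\in\mathcal K(\kappa,\epsilon)$,*
$$
d_H(\mathcal R_k,\overline{\mathcal R})\le C\epsilon\log(1/\epsilon).
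$$
*In particular, if $m=1$ and $h$ is locally Lipschitz, then*
$$
\Big|V-\min_{(y,c)\in\overline{\mathcal R}}\{c+h(y)\}\Big|\le C\epsilon\log(1/\epsilon).
$$
*For $k=t^{\alpha-1}/\Gamma(\alpha)$ and $L<1$, the rate is $\alpha\log(1/\alpha)$, and it cannot be improved in general.*

The convex sets $\mathcal A(\lambda,z)$ are determined by their support functions. These can be computed without reference to probability.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, fix $q\in\mathbb R^{n+m}$, and put*
$$
W(\lambda,z,p)=\max_{b\in\mathcal A(\lambda,z)}\langle(p,q),b\rangle .
$$
*Then $W$ is a viscosity solution of*
$$
\begin{cases}\partial_\lambda W-\langle\nabla_zW,\nabla_pW\rangle=0&\text{in }(0,\kappa)\times\mathbb R^{2n},\\ W(0,z,p)=\max_{u\in U}\langle(p,q),\phi(z,u)\rangle.\end{cases} \tag{3.1}
$$
*It is the only one that is locally Lipschitz on $[0,\kappa]\times\mathbb R^{2n}$ and whose gradient in $(z,p)$ has at most linear growth.*

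**Theorem 3.3.** *(i) Let Assumptions 1 and 2 hold with $n=1$, and let $0<\lambda\le\kappa$. Put $D(x,u)=z+\lambda f(x,u)-x$. Then $\mathcal A(\lambda,z)$ is the convex hull of the points*
$$
\theta\phi(x_1,u_1)+(1-\theta)\phi(x_2,u_2)
$$
*for which, with $D_i=D(x_i,u_i)$,*
$$
0\le\theta\le1,\qquad x_1\le x_2,\qquad D_1\le0\le D_2,\qquad\theta D_1+(1-\theta)D_2=0. \tag{3.2}
$$
*Each such point comes from a cell with two atoms and depth at most two.*

*(ii) Let $n=2$, $U=[-1,1]^2$ and $f(x,u)=u$, and consider cells with gain $1$ and base $0$. There is a Lipschitz function $l\ge0$ such that $\mathbb El(X,v)=0$ for some cell, while for every finite $N$ the infimum of $\mathbb El(X,v)$ over cells of depth at most $N$ is positive.*

For the kernel used in [17], dissipativity replaces the contraction condition.

**Theorem 3.4.** *Let $k=t^{\alpha-1}$, let Assumption 1 hold, and suppose that for some $\mu>0$ and all $x,x',u$,*
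$$
\langle f(x,u)-f(x',u),x-x'\rangle\le-\mu|x-x'|^2 .
$$
*Fix $\gamma>L^2/(2\mu)$. Form $\overline{\mathcal R}$ from the data $(x+f/\gamma,\,0,\,l)$, with $\kappa=1$ and initial state $0$. Then, for small $\alpha$,*
$$
d_H(\mathcal R_k,\overline{\mathcal R})\le C\alpha\log(1/\alpha).
$$
*In particular, the limit is independent of $x_0$ and $g$. If $n=m=1$ and $h=0$, then*
$$
\lim_{\alpha\downarrow0}V=T\min\{\theta l(x_1,u_1)+(1-\theta)l(x_2,u_2)\}, \tag{3.3}
$$
*where the minimum is subject to (3.2) with $D=f$.*

**Remark 3.1.** The relaxed form of (1.2) corresponds to a single step of the recursion (5.2) below. Its Hamiltonian is a max-min expression of the Hopf type studied in [4], and it need not agree with the solution of (3.1). That iterated minimax constructions lead to viscosity solutions is known from Wei [19]. Here the iteration is carried out by the time scales of the Volterra equation.

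**Remark 3.2.** State constraints can be included with a vanishing tolerance. In the setting of Theorem 3.1, let $S,F\subset\mathbb R^n$ be nonempty and closed, and impose in (P)
$$
\operatorname{dist}(x(T),F)+\int_0^T\operatorname{dist}(x(t),S)\,dt\le\vartheta_\epsilon,
$$
where $\vartheta_\epsilon\to0$ and $\vartheta_\epsilon/(\epsilon\log(1/\epsilon))\to\infty$. Append $\operatorname{dist}(x,S)$ to $l$. By Theorem 3.1 and compactness, the values converge to the infimum of $c_1+h(y)$ over $(y,c_1,c_2)\in\overline{\mathcal R}$ with $y\in F$ and $c_2=0$. We make no claim for constraints imposed exactly at every time.

**Remark 3.3.** Assumption 2 cannot be weakened to $\kappa L\le1$. For $f=x$, $g=0$, $x_0=1$ and the normalized kernel, $x(T)=\sum_{j\ge0}T^{j\alpha}/\Gamma(1+j\alpha)\to\infty$.

## 4. Examples

The states below are uniformly bounded, so the quadratic costs may be cut off to satisfy Assumption 1.

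**Example 4.1 (failure of the formal limit).** Take the dynamics simulated in [17, Example 4.2]:
$$
k=t^{\alpha-1},\quad f=-x+2u,\quad g=0.2x+0.1u,\quad x_0=1,\quad T=2.
$$
We choose $U=[-1,1]$, $h=0$ and $l=x^2-2xu$. Since $l=-xf$, the formal constraint $f=0$ gives zero cost. Relaxed controls change nothing, because the data are affine in $u$.

On the other hand, $l=(x-u)^2-u^2\ge-1$. The choice $x_1=u_1=-1$, $x_2=u_2=1$, $\theta=1/2$ is admissible in (3.3). Hence $V\to-2$. The same gap occurs for the normalized kernel with $f=2u$, $g=0$ and $x_0=0$.

The controls responsible for the gap oscillate extremely fast. Section 5.7, with $\gamma=1$, gives $\|x-2\rho*u\|_{L^1}\le C\alpha$, where $\rho$ is a probability density on $(0,\infty)$ with $\int_\tau^\infty\rho\le\alpha\tau^{-\alpha}$. Since $|J(u)|\le C\|x-2u\|_{L^1}$, we have $J(u)\to0$ for every fixed control. Moreover,
$$
|J(u)|\le C\big(\alpha+\alpha\tau^{-\alpha}+\tau\operatorname{TV}(u)\big)\qquad(\tau>0),
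$$
where $\operatorname{TV}(u)$ is the total variation of $u$ extended by zero. Take $\tau=(4C\alpha)^{1/\alpha}$. For small $\alpha$, every control with $J(u)\le-1$ then has $\operatorname{TV}(u)\ge(c/\alpha)^{1/\alpha}$, with a constant $c>0$.

**Example 4.2 (sharpness of the rate).** Let $n=2$, $T=1$, $x_0=0$, $U=[-1,1]$, $h=0$, and
$$
k=\alpha t^{\alpha-1},\qquad f=(u,0),\qquad g=(0,u),\qquad l=x_2^2-x_1^2 .
$$
We claim that
$$
V=-1+\alpha\log(1/\alpha)+O(\alpha). \tag{4.1}
$$
Put $\tau=\sqrt\alpha$. For $t>\tau$, integration by parts gives
$$
\int_\tau^tk(s)u(t-s)\,ds=k(\tau)x_2(t-\tau)+\int_\tau^tk'(s)x_2(t-s)\,ds .
$$
Since $\Lambda(\tau)=\alpha^{\alpha/2}$ and $k(\tau)\le\sqrt\alpha$, we obtain $\|x_1\|_2\le\alpha^{\alpha/2}+2\sqrt\alpha\|x_2\|_2$. Minimizing over $\|x_2\|_2$ yields $V\ge-\alpha^\alpha/(1-4\alpha)$ for $\alpha<1/4$.

Conversely, let $u=\pm1$ alternate on dyadic intervals of length $2^{-i}\in(\tau/2,\tau]$. Then $|x_2|\le\sqrt\alpha$, and Lemma A.1 gives $\|x_1-2^{-i\alpha}u\|_2\le C\alpha$. Thus $V\le-\alpha^\alpha+C\alpha$, which proves (4.1).

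The normalized kernel differs from $k$ by a factor $1+O(\alpha)$, so (4.1) holds for it as well. The logarithm comes from a competition between the two kernels: the nonsingular one favors fast oscillation, and the singular one favors slow oscillation.

**Example 4.3 (the terminal layer).** Let $\kappa=1$, $x_0=0$, $g=0$, $U=[-1,1]$ and $f=Ax+Bu$ with $\|A\|<1$. Taking expectations in (2.1) shows that the second phase of (2.2) is
$$
y'=(I-\lambda A)^{-1}(Ay+Bw),\qquad\lambda'=-1,\qquad|w|\le1 .
$$
Hence $\big((I-\lambda A)^{-1}y\big)'=(I-\lambda A)^{-2}Bw$. The sets of terminal states therefore converge to
$$
\Big\{\int_0^1(I-\lambda A)^{-2}Bw(\lambda)\,d\lambda:|w|\le1\Big\}.
$$
This convex set has interior points when $(A,B)$ satisfies the Kalman rank condition. Equation (1.2) gives only the segment $(I-A)^{-1}BU$.

## 5. Proof of the Limit Theorems

The bounds in Lemma 2.1 depend on $\phi$ only through its Lipschitz constants and $\max_u|\phi(0,u)|$. Composing $\phi$ with the projection onto a sufficiently large ball therefore leaves $\mathcal R_k$ and $\overline{\mathcal R}$ unchanged. It also leaves unchanged all cells with base in a given bounded set. We may thus assume that $\phi$ is bounded in the proof of Theorem 3.1 and in all arguments that are local in $z$.

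By Lemma 2.1(i), after doubling $\epsilon$ we may also assume that $\Lambda(T)=\kappa$. We write $\eta=\epsilon\log(1/\epsilon)$.

### 5.1. Preliminaries on Cells and Finite Trees

Let $S$ be a linear operator on $L^2$ with $\|S\|\le\kappa$. If $X=z+Sf(X,v)$ and $X'=z+Sf(X',v)+e$, then
$$
\|X-X'\|_2\le\frac{\|e\|_2}{1-\kappa L},\qquad|\mathbb E\phi(X,v)-\mathbb E\phi(X',v)|\le C\|e\|_2. \tag{5.1}
$$

For $\delta>0$, define recursively
$$
B_0(z)=\operatorname{conv}\phi(z,U),\qquad B_j(z)=\operatorname{conv}\{b:b\in B_{j-1}(z+\delta b^f)\}. \tag{5.2}
$$
These sets are uniformly bounded. By induction and Carathéodory's theorem, each $B_j$ has a closed graph.

**Lemma 5.1.** *Let $N\delta\le\kappa$. Every point of $B_N(z)$ equals $\mathbb E\phi(X,v)$ for a cell with base $z$ on a finite probability space, with*
$$
\mathsf M=\delta\sum_{j=1}^N\mathbb E[\,\cdot\mid\mathcal G_j],\qquad\mathcal G_1\supset\dots\supset\mathcal G_N .
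$$
*Moreover, $d_H(B_N(z),\mathcal A(N\delta,z))\le C\delta$.*

*Proof.* Given $b\in B_N(z)$, we construct a labelled tree. Its root has level $N+1$ and label $b_{N+1}=b$, and we put $Z_N=z$.

Consider a node of level $j+1$ with label $b_{j+1}\in B_j(Z_j)$. By Carathéodory's theorem, we can give it $d+1$ children, with probability weights, whose labels $b_j$ have mean $b_{j+1}$ and satisfy:

- if $j\ge1$, then $b_j\in B_{j-1}(Z_{j-1})$, where $Z_{j-1}=Z_j+\delta b_j^f$;
- if $j=0$, then $b_0=\phi(Z_0,v)$ for some $v\in U$.

The leaves form a finite probability space. Let $\mathcal G_j$ be generated by the ancestor of level $j$. Then $b_j=\mathbb E[b_0\mid\mathcal G_j]$, and along every branch
$$
Z_0=z+\delta\sum_{j=1}^Nb_j^f,\qquad b_0=\phi(Z_0,v). \tag{5.3}
$$
This is the required cell, with $X=Z_0$.

Conversely, take any cell with gain $N\delta$ and base $z$. Write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{j\delta}]$ for $1\le j\le N$, and put $\mathbb E_0=I$ and $\mathbb E_{N+1}=\mathbb E$. The operator $\mathsf M'=\delta\sum_{j=1}^N\mathbb E_j$ satisfies, in the order of self-adjoint operators,
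$$
0\le\mathsf M-\mathsf M'\le\delta\sum_{j=1}^N(\mathbb E_{j-1}-\mathbb E_j)\le\delta I .
$$
Let $X'=z+\mathsf M'f(X',v)$. By (5.1), it suffices to show that $\mathbb E\phi(X',v)\in B_N(z)$.

Put $b_j=\mathbb E_j\phi(X',v)$ and $Z_j=z+\delta\sum_{i=j+1}^Nb_i^f$. Then $b_0\in B_0(Z_0)$. Suppose that $b_j\in B_j(Z_j)$ almost surely. The set $B_j(Z_j)$ is compact and convex, and $\mathbb E_{j+1}Z_j=Z_j$. Applying $\mathbb E_{j+1}$ to the support inequalities in rational directions gives $b_{j+1}\in B_j(Z_j)$.

If $j<N$, then $Z_j=Z_{j+1}+\delta b_{j+1}^f$, so $b_{j+1}\in B_{j+1}(Z_{j+1})$ and the induction continues. For $j=N$ we obtain $b_{N+1}\in B_N(z)$. ∎

### 5.2. Averages over One Time Interval

Let $I=[a,a+\tau)\subset[0,T]$. Denote by $\mathcal A_I(z)$ the set of averages $\tau^{-1}\int_I\phi(x,u)\,dt$, where $u$ is a control on $I$ and
$$
x(t)=z+\int_a^tk(t-s)f(x(s),u(s))\,ds .
$$

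**Lemma 5.2.** *Uniformly in $I$ and $z$, we have $d_H(\mathcal A_I(z),\mathcal A(\Lambda(\tau),z))\le C\eta$.*

*Proof.* Put $\lambda=\Lambda(\tau)$. Replacing $k(t)$ by $\tau k(\tau t)$ preserves monotonicity and the bound $tk(t)\le\epsilon$. We may therefore take $I=[0,1)$ and $\int_0^1k=\lambda$.

Let $K$ be the Volterra operator with kernel $k$. Let $\mathcal D_i$ be generated by the dyadic intervals of length $2^{-i}$, with conditional expectation $\mathsf P_i$. Put
$$
\Lambda_i=\int_0^{2^{-i}}k,\qquad\mathsf M=\sum_{i\ge0}(\Lambda_i-\Lambda_{i+1})\mathsf P_i .
$$
Then $0\le\Lambda_i-\Lambda_{i+1}\le\epsilon$, and Lemma A.1 gives
$$
\|K-\mathsf M\|\le C\epsilon. \tag{5.4}
$$
The operator $\mathsf M$ has the form (2.1), with $\mathcal F_r=\mathcal D_i$ for $\Lambda_{i+1}<r\le\Lambda_i$. Taking $v=u$ and using (5.1), we find that every point of $\mathcal A_I(z)$ is within $C\epsilon$ of $\mathcal A(\lambda,z)$.

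For the other direction, set
$$
\beta=\lceil2\log_2(1/\epsilon)\rceil,\qquad\delta=2\beta\epsilon\le C\eta,\qquad N=\lfloor\lambda/\delta\rfloor .
$$
By Lemmas 2.1 and 5.1, it suffices to approximate a given $b\in B_N(z)$. We do so by encoding its tree in the binary digits of $t$.

Let $i_{N+1}=0$. For $1\le j\le N$, let $i_j$ be the least $i$ with $\Lambda_i\le(j-\frac12)\delta$. Let $i_0=i_1+\beta$. For $1\le j\le N$ we have $\Lambda_{i_{j+1}}\ge j\delta$, and hence $\Lambda_{i_{j+1}}-\Lambda_{i_j}\ge\beta\epsilon$. Consequently,
$$
i_j-i_{j+1}\ge\beta\qquad(0\le j\le N).
$$

At each node, round the cumulative weights of the children to multiples of $2^{-\beta}\le\epsilon^2$. Let the digits $i_{j+1}+1,\dots,i_{j+1}+\beta$ of $t$ select the child of level $j$, with these rounded probabilities. Each $t$ then determines a branch, with labels $b_j(t)$, a control value $u(t)=v$, and a point $X(t)=Z_0$.

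The identities (5.3) hold on every branch. The function $b_j$ is $\mathcal D_{i_j}$-measurable, and
$$
|\mathsf P_{i_{j+1}}b_j-b_{j+1}|\le C\epsilon^2 .
$$
Since $N+1\le C/\epsilon$, telescoping gives $|\mathsf P_{i_j}b_0-b_j|\le C\epsilon$ for all $j\le N+1$. With $\mathsf M'=\delta\sum_{j=1}^N\mathsf P_{i_j}$, it follows that
$$
|X-z-\mathsf M'f(X,u)|\le C\epsilon,\qquad\Big|\int_0^1\phi(X,u)\,dt-b\Big|\le C\epsilon. \tag{5.5}
$$

Both $\mathsf M$ and $\mathsf M'$ are diagonal in the Haar basis. On constants, their eigenvalues are $\lambda$ and $N\delta$. On the range of $\mathsf P_i-\mathsf P_{i-1}$, they are
$$
\Lambda_i\qquad\text{and}\qquad\delta\,\#\{1\le j\le N:(j-\tfrac12)\delta<\Lambda_{i-1}\}.
$$
The last number is within $\delta$ of $\Lambda_{i-1}$, so $\|\mathsf M-\mathsf M'\|\le2\delta$. Together with (5.4) and (5.5), this gives
$$
\|X-z-Kf(X,u)\|_2\le C\eta .
$$
By (5.1) and (5.5), the control $u$ produces an average within $C\eta$ of $b$. ∎

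### 5.3. Proof of Theorem 3.1: Change of Clock

Put $s_i=(1-\epsilon)^iT$ and $t_i=T-s_i$. The intervals $I_i=[t_i,t_{i+1})$ have lengths $\tau_i=\epsilon s_i$ and partition $[0,T)$. For a given control, write $F(t)=f(x(t),u(t))$ and define
$$
Y(t)=x_0+\int_0^tg\,ds+\int_0^tk(T-s)F(s)\,ds,\qquad\xi(t)=\Big(Y(t),\int_0^tl\,ds\Big).
$$
Then $\xi(t)$ depends only on the control before time $t$, and $\xi(T)$ is the corresponding point of $\mathcal R_k$. Let $b_i$ now denote the average of $\phi(x,u)$ over $I_i$.

For $t\in I_i$,
$$
x(t)=Y(t_i)+\int_{t_i}^tk(t-s)F(s)\,ds+e_i(t),
$$
where
$$
e_i(t)=\int_{t_i}^tg\,ds+\int_0^{t_i}[k(t-s)-k(T-s)]F(s)\,ds .
$$
The bracket is nonnegative, and its integral is at most
$$
\Lambda(s_i)-\Lambda(t-t_i)\le\epsilon\log\frac{s_i}{t-t_i}=\eta+\epsilon\log\frac{\tau_i}{t-t_i}.
$$
Therefore $\|e_i\|_2\le C\eta$ on $I_i$.

Introduce the clock
$$
\sigma(t)=t+\kappa-\Lambda(T-t),
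$$
which maps $[0,T]$ increasingly onto $[0,T+\kappa]$. Put $\sigma_i=\sigma(t_i)$ and $\Delta_i=\sigma_{i+1}-\sigma_i\le C\epsilon$. Define $s^*$ by $\sigma(T-s^*)=T$. Then
$$
s^*=\kappa-\Lambda(s^*)\le\epsilon\log(T/s^*),
$$
so $s^*\le\max\{\epsilon T,\eta\}\le C\eta$. Furthermore,
$$
0\le\lambda(\sigma_i)-\Lambda(s_i)=\min\{\kappa-\Lambda(s_i),s_i\}\le s^*,\qquad0\le\Lambda(s_i)-\Lambda(\tau_i)\le\eta .
$$

Write $\mathcal A_i=\mathcal A(\lambda(\sigma_i),Y(t_i))$. Lemmas 2.1 and 5.2, together with (5.1), give two facts.

**(a)** For every control, $\operatorname{dist}(b_i,\mathcal A_i)\le C\eta$.

**(b)** For every control on $[0,t_i)$ and every $\bar b_i\in\mathcal A_i$, there is a control on $I_i$ with $|b_i-\bar b_i|\le C\eta$.

Define $\zeta$ by $\zeta(0)=(x_0,0)$ and $\zeta'(\sigma)=\Pi_\sigma b_i$ on $(\sigma_i,\sigma_{i+1})$. We claim that
$$
|\zeta(\sigma_i)-\xi(t_i)|\le C\eta\qquad\text{for all }i. \tag{5.6}
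$$
Since $F-b_i^f$ has mean zero on $I_i$,
$$
\Big|\int_{I_i}k(T-t)(F-b_i^f)\,dt\Big|\le C\epsilon s_i\,[k(s_{i+1})-k(s_i)].
$$
These errors sum to at most $C\epsilon$, because
$$
\sum_{i<j}s_i[k(s_{i+1})-k(s_i)]\le s_jk(s_j)+\sum_{i<j}\tau_ik(s_{i+1})\le\epsilon+\frac\kappa{1-\epsilon}.
$$
With $b(t)=b_i$ on $I_i$, we thus have
$$
\begin{aligned}\xi(t_i)&=(x_0,0)+\int_0^{t_i}\big[(b^g,b^l)+k(T-t)(b^f,0)\big]dt+O(\epsilon),\\ \zeta(\sigma_i)&=(x_0,0)+\int_0^{t_i}\big(1+k(T-t)\big)\Pi_{\sigma(t)}b(t)\,dt .\end{aligned}
$$
The integrands differ by at most $Ck(T-t)$ for $t<T-s^*$, and by at most $C$ afterwards. Each region contributes at most $Cs^*$. This proves (5.6).

### 5.4. Proof of Theorem 3.1: Comparison of the Attainable Sets

Take any control, and write $\zeta=(y,c)$ for the curve just defined. By (a), (5.6) and Lemma 2.1(iii),
$$
\operatorname{dist}\big(\zeta'(\sigma),\Pi_\sigma\mathcal A(\lambda(\sigma),y(\sigma))\big)\le C\eta\quad\text{a.e.}
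$$
We use Filippov's theorem [1, Theorem 10.4.1]. It applies to inclusions with nonempty closed values that are measurable in time and Lipschitz in the state. It provides an exact solution with the same initial point, whose uniform distance from a given curve is at most a constant times the integrated defect of that curve.

Hence $\zeta(T+\kappa)$ is within $C\eta$ of $\overline{\mathcal R}$. Letting $i\to\infty$ in (5.6) gives the same conclusion for $\xi(T)$.

Conversely, let $\bar\zeta=(\bar y,\bar c)$ solve (2.2). We construct a control successively on $I_0,I_1,\dots$. If $T\notin(\sigma_i,\sigma_{i+1})$, then Lemma 2.1(iii), including the convexity of $\mathcal A_i$, provides $\bar b_i\in\mathcal A_i$ with
$$
\Big|\Pi_{\sigma_i}\bar b_i-\frac{\bar\zeta(\sigma_{i+1})-\bar\zeta(\sigma_i)}{\Delta_i}\Big|\le C\big(\epsilon+|Y(t_i)-\bar y(\sigma_i)|\big).
$$
For the remaining index, if there is one, take any $\bar b_i\in\mathcal A_i$. Choose the control on $I_i$ by (b).

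By (5.6), the numbers $a_i=|\zeta(\sigma_i)-\bar\zeta(\sigma_i)|$ satisfy $a_0=0$ and
$$
a_{i+1}\le(1+C\Delta_i)a_i+C\Delta_i\eta,
$$
with an additional term $C\epsilon$ for at most one index. Since $\sum_i\Delta_i=T+\kappa$, the discrete Gronwall inequality gives $a_i\le C\eta$. Therefore $|\xi(T)-\bar\zeta(T+\kappa)|\le C\eta$.

This proves the Hausdorff estimate, and the estimate for the values follows. Sharpness was shown in Example 4.2. ∎

### 5.5. Proof of Theorem 3.2: The Hamilton–Jacobi Equation

The initial condition holds because $\mathcal A(0,z)=\operatorname{conv}\phi(z,U)$. The regularity and growth of $W$ follow from Lemma 2.1(iii).

*Subsolution.* We argue as for monotone schemes [5]. Let $\varphi$ be smooth, and let $W-\varphi$ have a strict local maximum at an interior point. Put
$$
W^\delta(j\delta,z,p)=\max_{b\in B_j(z)}\langle(p,q),b\rangle .
$$
This function is upper semicontinuous. By Lemma 5.1, $W^\delta-W\to0$ locally uniformly on the grid. Hence $W^\delta-\varphi$ has maximum points $(\lambda,z,p)$ over a fixed neighborhood, with $\lambda=j\delta$, which converge to the given point.

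The maximum defining $W^\delta(\lambda,z,p)$ is attained at some $b\in B_{j-1}(z+\delta b^f)$. The vector $b^f$ is a subgradient of $W^\delta(\lambda,z,\cdot)$ at $p$. Up to a constant, $\varphi$ touches this convex function from above, so $b^f=\nabla_p\varphi$. Therefore
$$
W^\delta(\lambda,z,p)\le W^\delta(\lambda-\delta,z+\delta\nabla_p\varphi,p).
$$
By maximality, the same inequality holds with $\varphi$ in place of $W^\delta$. Dividing by $\delta$ and passing to the limit gives $\partial_\lambda\varphi\le\langle\nabla_z\varphi,\nabla_p\varphi\rangle$.

*Supersolution.* Extending a cell by the trivial $\sigma$-algebra on $(\lambda-\delta,\lambda]$, and then taking limits, shows that
$$
b\in\mathcal A(\lambda-\delta,z')\quad\Longrightarrow\quad b\in\mathcal A(\lambda,z'-\delta b^f). \tag{5.7}
$$
Let $W-\varphi$ have a local minimum at an interior point $(\lambda,z,p)$. Put $\nu=\nabla_p\varphi(\lambda,z,p)$, and let $R$ be a Lipschitz constant of $W(\lambda,\cdot,p)$. By (5.7), every $b\in\mathcal A(\lambda-\delta,z+\delta\nu)$ satisfies
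$$
\min_{|a|\le R}\big\{\langle(p+\delta a,q),b\rangle-\delta\langle a,\nu\rangle\big\}=\langle(p,q),b\rangle-R\delta|b^f-\nu|\le W(\lambda,z,p).
$$
The expression in braces is affine in each of $a$ and $b$, and both range over compact convex sets. The minimax theorem gives $a$ with $|a|\le R$ and
$$
W(\lambda-\delta,z+\delta\nu,p+\delta a)-W(\lambda,z,p)\le\delta\langle a,\nu\rangle .
$$
For small $\delta$, the same inequality holds for $\varphi$. In its Taylor expansion, the first-order terms containing $a$ cancel. Letting $\delta\downarrow0$ gives $\partial_\lambda\varphi\ge\langle\nabla_z\varphi,\nabla_p\varphi\rangle$.

*Uniqueness.* We use finite speed of propagation [3, Section III.3]. If the Hamiltonian is $M$-Lipschitz in the gradient, two viscosity solutions that agree initially on a ball of radius $r$ agree at time $\lambda$ on the concentric ball of radius $r-M\lambda$.

For $R\ge1$, two solutions in the stated class have spatial gradients bounded by $CR$ on the ball of radius $2R$. For such gradients we may take $M=CR$. The solutions therefore agree on the ball of radius $R$ for $\lambda\le1/C$. Let $R\to\infty$, and repeat the argument finitely many times. ∎

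### 5.6. Proof of Theorem 3.3: The Number of Scales

*Part (i).* Let $Q$ be the set of points described in the statement. The difference quotients of $D(\cdot,u)$ are at most $-(1-\kappa L)$. Thus (3.2) bounds $x_1$ from below and $x_2$ from above, and $Q$ is compact.

Given (3.2), let $(X,v)$ take the values $(x_1,u_1)$ and $(x_2,u_2)$ with probabilities $\theta$ and $1-\theta$. Put $F=f(X,v)$, with values $F_1,F_2$. Then $\mathbb EX=z+\lambda\mathbb EF$ and
$$
\lambda(F_2-F_1)=(x_2-x_1)+(D_2-D_1).
$$
Both terms on the right are nonnegative, so $x_2-x_1=r_0(F_2-F_1)$ for some $r_0\in[0,\lambda]$. It follows that
$$
X=z+r_0F+(\lambda-r_0)\mathbb EF .
$$
This is a cell in which $\mathcal F_r$ is the full $\sigma$-algebra for $r\le r_0$ and is trivial for $r>r_0$. Hence $\operatorname{conv}Q\subset\mathcal A(\lambda,z)$.

For the reverse inclusion, it suffices to consider the finite cells of Lemma 5.1 with $\delta=\lambda/N$. Write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal G_j]$ and $c_j=N/(j(j-1))$. Then
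$$
\lambda\mathbb E_1=\Big[I+\sum_{j=2}^Nc_j(I-\mathbb E_j)\Big]\mathsf M .
$$
Indeed, on the range of $\mathbb E_i-\mathbb E_{i+1}$, where $1\le i<N$, the two factors on the right equal $N/i$ and $i\delta$. On the range of $\mathbb E_N$ they equal $1$ and $\lambda$. Both sides vanish on $\ker\mathbb E_1$.

Applying this identity to $f(X,v)$ gives $\mathbb E_1D=\sum_jc_j(X-\mathbb E_jX)$, where $D=D(X,v)$. Since $X$ is $\mathcal G_1$-measurable, every nondecreasing function $\psi$ satisfies
$$
\mathbb E[\psi(X)D]=\sum_{j=2}^Nc_j\,\mathbb E\big[(\psi(X)-\psi(\mathbb E_jX))(X-\mathbb E_jX)\big]\ge0 .
$$
Thus the measures $D^-\mathbb P$ and $D^+\mathbb P$ have equal mass, and $X$ is stochastically larger under the second. Matching quantiles gives a coupling $\pi$ of these measures supported on pairs with $X(\omega_1)\le X(\omega_2)$. Consequently,
$$
\mathbb E\phi=\mathbb E[\phi\,\mathbf 1_{\{D=0\}}]+\sum_{D(\omega_1)<0<D(\omega_2)}\pi(\omega_1,\omega_2)\Big(\frac{\phi(\omega_1)}{|D(\omega_1)|}+\frac{\phi(\omega_2)}{D(\omega_2)}\Big),
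$$
where $\phi=\phi(X,v)$. The same identity holds with $\phi$ replaced by $1$. After its two weights are normalized, each bracket is a point of $Q$, as is $\phi(\omega)$ when $D(\omega)=0$. Hence $\mathbb E\phi\in\operatorname{conv}Q$.

*Part (ii).* The construction is in the spirit of the bi-martingale examples in [2]. Give $\omega\in\{0,1,\dots\}$ the probability $2^{-\omega-1}$. For $2^{-i-1}<r\le2^{-i}$, let $\mathcal F_r$ be generated by $\min\{\omega,i\}$.

For $|a|<1$, the corresponding conditional expectation of $a^\omega$ equals $a^\omega$ on $\{\omega<i\}$ and $a^i/(2-a)$ on $\{\omega\ge i\}$. Summing over $i$ gives
$$
\mathsf Ma^\omega=\frac1{(2-a)^2}+\frac{(1-a)(4-a)}{2(2-a)^2}\Big(\frac a2\Big)^\omega .
$$
Taking $a=\pm\frac12$, we obtain the cell
$$
v=\big(2^{-\omega},(-2)^{-\omega}\big),\qquad X=\Big(\frac49+\frac7{18}4^{-\omega},\ \frac4{25}+\frac{27}{50}(-4)^{-\omega}\Big).
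$$
Let $\Sigma$ be the compact set of its values $(X,v)$, including the limit point $\omega=\infty$. Put $l=\operatorname{dist}(\cdot,\Sigma)$, so that this cell has zero cost.

We need two properties of $\Sigma$. First, it contains no point with $x=u$. For $\omega=0,1$ this follows by inspecting the first coordinate, and for $\omega\ge2$ it follows from $4/9>1/4$.

Second, the map $(x,u)\mapsto x-ru$ is injective on $\Sigma$ for every real $r$. To see this, compare the indices $\omega$ and $\omega+j$, where $1\le j\le\infty$, and put $t=2^{-j}$. In the first coordinate, the increment of $X$ divided by that of $v$ is $2^{-\omega}\frac7{18}(1+t)$. In the second coordinate, it is
$$
2^{-\omega}\tfrac{27}{50}(1+t)\quad(j\text{ even or infinite}),\qquad2^{-\omega}\tfrac{27}{50}\,\frac{1+t^2}{1+t}\quad(j\text{ odd}).
$$
Equality of the two quotients would require $j$ odd and $(1+t)^2/(1+t^2)=243/175$. The left side is $9/5$ for $j=1$ and at most $81/65$ for $j\ge3$, so equality never occurs.

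Now fix $N$. A cell of depth at most $N$ has $X=\sum_{j=1}^Nw_jv_j$, where $w$ is a probability vector and
$$
v_j=\mathbb E[v\mid v_j,\dots,v_N].
$$
Conversely, any such data define a cell of depth at most $N$. The laws of $(v,v_1,\dots,v_N)$ satisfying these identities form a weakly compact set. Hence the infimum of $\mathbb El$ is attained.

If it were zero, we would have $(X,v)\in\Sigma$ almost surely. Suppose that $v_i=v$ for all $i<j$, which is vacuous for $j=1$. Then $X-(w_1+\dots+w_{j-1})v$ is a function of $v_j,\dots,v_N$. By the second property it determines $v$, so $v_j=v$. Induction gives $X=v$, contradicting the first property. ∎

### 5.7. Proof of Theorem 3.4: The Unnormalized Kernel

Put $\tilde f=x+f/\gamma$. Its Lipschitz constant is at most
$$
\tilde L=(1-2\mu/\gamma+L^2/\gamma^2)^{1/2}<1 .
$$
Let $c=\gamma\Gamma(\alpha)$, let $e_\alpha(t)=E_\alpha(-ct^\alpha)$, where $E_\alpha$ is the Mittag-Leffler function, and put $\rho=-e_\alpha'$. We use the classical formulas [12]
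$$
(I+\gamma k*)^{-1}=I-\rho*,\qquad e_\alpha(t)=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{e^{-st}\,c\,s^{\alpha-1}}{s^{2\alpha}+2cs^\alpha\cos\pi\alpha+c^2}\,ds .
$$
For $\alpha\le1/2$, the denominator is at least $\max\{2cs^\alpha,c^2\}$. Thus $\rho$ is positive and decreasing, and
$$
t\rho(t)\le\alpha/2,\qquad0\le e_\alpha(t)\le\min\{1,\alpha t^{-\alpha}/\gamma\},\qquad\int_0^T\rho=1-e_\alpha(T).
$$
In particular, $\rho\in\mathcal K(1,C\alpha)$.

Equation (1.1) has a unique continuous solution (see Appendix B). Substituting $f=\gamma(\tilde f-x)$ and applying $I-\rho*$ gives
$$
x=e_\alpha x_0+e_\alpha*g(x,u)+\rho*\tilde f(x,u).
$$
Since $\tilde L<1$, Gronwall's inequality applied to $\max_{s\le t}|x(s)|$ bounds $x$ uniformly in $\alpha$ and $u$.

Let $\tilde x$ solve $\tilde x=\rho*\tilde f(\tilde x,u)$, and put $w=|x-\tilde x|$. Then
$$
w(t)\le C\alpha t^{-1/2}+\tilde L(\rho*w)(t).
$$
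Integrating gives $\|w\|_{L^1}\le C\alpha$. Next, multiply by $t$ and write $t=(t-s)+s$ in the convolution. This yields
$$
\sup_ttw(t)\le C\alpha+\tfrac\alpha2\|w\|_{L^1}+\tilde L\sup_ttw(t),
$$
so $w(T)\le C\alpha$.

The attainable sets of $x$ and $\tilde x$ are therefore within $C\alpha$ of each other. Theorem 3.1, applied to $\tilde x$, proves the estimate.

In this limit system, $y=0$ on $[0,T]$. For $m=1$ and $h=0$, its value is $T\min\{b^l:b\in\mathcal A(1,0)\}$. Formula (3.3) follows from Theorem 3.3(i), because $D=\tilde f-x=f/\gamma$. ∎

## Appendices

### A. Comparison with Dyadic Martingales

The next lemma adapts to our kernels the comparison between averages and martingales in [14].

**Lemma A.1.** *Let $k\ge0$ be nonincreasing and integrable on $(0,1]$, with $tk(t)\le\epsilon$. Let $K$ be its Volterra operator, let $\mathsf P_i$ be the dyadic conditional expectations, and put $w_i=\int_{2^{-i-1}}^{2^{-i}}k$. Then, with an absolute constant $C$,*
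$$
\Big\|K-\sum_{i\ge0}w_i\mathsf P_i\Big\|_{L^2(0,1)\to L^2(0,1)}\le C\epsilon .
$$

*Proof.* We work on $L^2(\mathbb R)$ and restrict to $[0,1)$ at the end. Let $k_i=k\mathbf 1_{(2^{-i-1},2^{-i}]}$ and $R_iF=k_i*F-w_i\mathsf P_iF$. The kernel $r_i(t,s)$ of $R_i$ has the following properties:

- it vanishes for $|t-s|>2^{-i}$ and is bounded by $2^{i+1}\epsilon$;
- it has integral zero in each variable;
- it has total variation at most $6\cdot2^i\epsilon$ in each variable.

For $i\ge j$, the kernel of $R_jR_i^*$ is
$$
G(t,s)=\int r_j(t,a)r_i(s,a)\,da=\int_{|a|\le2^{-i}}[r_j(t,s+a)-r_j(t,s)]\,r_i(s,s+a)\,da .
$$
The first expression gives $\int|G|\,dt\le16\epsilon^2$. The second, with the variation bound, gives $\int|G|\,ds\le12\epsilon^22^{j-i}$. By Schur's test, $\|R_jR_i^*\|\le C\epsilon^22^{-|i-j|/2}$. Taking adjoints covers $i<j$. The three properties are symmetric in $t$ and $s$, so the same bound holds for $R_j^*R_i$.

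The Cotlar–Stein lemma [18, Chapter VII] states that the bounds $\|R_jR_i^*\|,\|R_j^*R_i\|\le a_{i-j}^2$ imply $\|\sum R_i\|\le\sum_{j\in\mathbb Z}a_j$ for all finite sums. Here this gives the bound $C\epsilon$. The full series converges in norm, since $\|R_i\|\le2w_i$. ∎

### B. Well-posedness and Estimates

*Proof of Lemma 2.1.* (i) Use the norm $\sup_te^{-Mt}|x(t)|$, and let $L_g$ be the Lipschitz constant of $g$. The right side of (1.1) has Lipschitz constant at most
$$
L\int_0^Te^{-Mt}k(t)\,dt+L_g/M .
$$
For any fixed integrable $k$, this is less than one when $M$ is large, which gives existence and uniqueness. For $k\in\mathcal K(\kappa,\epsilon)$, it is at most $L(\kappa+\epsilon)+L_g/M$. The contraction is then uniform in $k$ and $u$ for small $\epsilon$, which gives the bound on $x$. Rescaling $k$ changes it by at most $\epsilon$ in $L^1$, and hence changes the fixed point by at most $C\epsilon$.

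(ii) The operator $\mathsf M$ has norm at most $\lambda$ on both $L^2$ and $L^\infty$. The contraction principle in $L^\infty$ gives the solution and its bound.

(iii) Nonemptiness and boundedness follow from (ii). To form a convex combination of two cells, take the weighted disjoint union of their probability spaces, with both components measurable in every $\mathcal F_r$. To change $(\lambda,z)$, keep $v$, and either restrict the family $(\mathcal F_r)$ or extend it by the trivial $\sigma$-algebra. This changes $\mathsf M$ by at most $|\lambda-\lambda'|$ in norm, and (5.1) gives the estimate.

(iv) By (iii), the right side of (2.2) has compact convex values and linear growth. It is Lipschitz in $y$ and piecewise continuous in $\sigma$. Gronwall's inequality and the standard existence and closure theorems for differential inclusions [1, Chapter 10] give the conclusion. ∎
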